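# Learning in a kinetic Ising model with hidden spins can require doubly exponentially long recordings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slowly the reconstruction error can decrease with the data length $T$ in a synchronous kinetic Ising model without hidden-to-hidden connections. For every $n\ge1$ and $\kappa>0$ we construct a network of $N=230n-108$ spins, with at most five inputs per spin, whose bonds all run from hidden to visible spins and all equal $\kappa$. It is locally identifiable even when every coupling of the model is fitted, yet local maximum likelihood has error of order $T^{-1/2^{n+1}}$. No estimator does better uniformly over nearby real-valued couplings, even given the wiring, and a constant error persists up to $T=2^{2^{n+1}}$. A variant with two bond strengths obeys the same lower bound and is globally identifiable given its wiring and signs. Conversely, on a known wiring of bounded in-degree, every locally identifiable network has a local convergence exponent of at least $2^{-O(N\log N)}$.

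## 1. Introduction

Recordings from biological networks usually miss many of the interacting units, and the kinetic Ising model with hidden spins is a standard setting for asking what can still be learned. Mean-field learning rules were derived in [2, 3], and optimal inference of the hidden states was analysed in [4]. For networks without hidden-to-hidden connections, Battistin, Hertz, Tyrcha and Roudi [1] approximated the likelihood gradient using replicas and Belief Propagation. They tested the method on Gaussian and binary bonds, starting from the correct signs, and reported an error proportional to $T^{-1/2}$. They also suggested imposing the known sparsity during learning.

How far can such a method be improved? Suppose that the likelihood is computed exactly, that the wiring and signs are known, and that infinitely many data would determine the couplings. We show that the $T^{-1/2}$ law can still fail for binary bonds fitted as real numbers. The exponent $1/2$ is then replaced by one that is exponentially small in the system size.

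Without hidden spins, bounded-degree Ising models can be learned from their dynamics in a time logarithmic in $N$ [5]. Latent variables can make learning much slower. Mixtures of $k$ Gaussians can require exponentially many samples [6], and the worst-case rate for one-parameter mixtures of $k$ components is $T^{-1/(4k-2)}$ [7]. Exponential lower bounds were recently obtained for identifiable source-separation models [8] and partially observed decision processes [9]. These sample sizes are singly exponential, and the inverse exponent in [7] is linear in the number of parameters. We know of no published doubly exponential bound for Ising networks.

Our construction realises the chain $x_{k+1}\approx x_k^2$, a classical extremal example for Łojasiewicz inequalities [10, 11]. Polynomial equations have been encoded in identification problems before, to prove computational hardness for linear causal models [12] and hidden Markov models [13]. Those reductions choose the covariances or the parametrisation to suit the equations. Here all true bonds are equal and each is fitted independently, so copying and squaring must come from the hyperbolic tangent itself. We must also show that bonds absent from the true network cannot imitate the ones present.

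Section 2 defines the network and works out what its visible history determines. Section 3 derives the learning rates for Gaussian and binary bonds and compares them with a general upper bound.

## 2. Formulation of the model

There are $N_{\rm v}$ visible spins $s_i=\pm1$ and $N_{\rm h}$ hidden spins $\sigma_a=\pm1$, with $N=N_{\rm v}+N_{\rm h}$. The couplings $\theta=(J,K,L)$ are visible-to-visible, hidden-to-visible and visible-to-hidden, respectively. As in [1], three consecutive visible states are related by

$$p_\theta(s^+|s,s^-)=\sum_\sigma\prod_a\frac{1+\sigma_a\tanh (Ls^-)_a}{2}\prod_i\frac{1+s_i^+\tanh(Js+K\sigma)_i}{2}.\tag{1}$$

The data are $T$ transitions from an initial pair of states whose law does not depend on $\theta$.

A *wiring* is a set of couplings that are allowed to be non-zero. Stars denote true values, and $p^*=p_{\theta^*}$. We call $\theta^*$ *identifiable in* a set $\Theta$ if no other $\theta\in\Theta$ has $p_\theta=p^*$. Errors are measured in the Euclidean norm, in units of the root-mean-square true coupling:

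$$\mathrm{RMSE}(\hat\theta,\theta)=\|\hat\theta-\theta\|/\|\theta^*\|.$$

### 2.1. Introducing the network

For $m\ge14$, let $H_m$ be the bipartite graph with vertices $A_r,B_r$ ($r\in\mathbb Z_m$) and edges $A_rB_{r+d}$ for $d\in\{0,1,4,6\}$. The edges with $d\in\{0,1\}$ form a Hamiltonian cycle. We build a graph $\Gamma_n$ with $n$ layers.

1. Layer 1 is a copy of $H_{14n}$. Each later layer is a copy of $H_{14}$.
2. In every layer, subdivide the four edges $A_rB_{r+4}$, $r\in\{1,2,8,9\}$, by new vertices $S_r$.
3. In each layer $k\ge2$, delete $B_0$. Join its four former neighbours, one to one, to the four vertices $S_r$ of layer $k-1$.
4. In layer $n$, add the two *closing edges* $S_1S_8$ and $S_2S_9$.

The vertices $A_r,B_r$ have degree four and will be called *copiers*. The vertices $S_r$ have degree three and will be called *squarers*.

The graph $\Gamma_n$ has no cycle shorter than six. For $H_m$ this holds because the twelve non-zero differences of $\{0,1,4,6\}$ are $\pm1,\dots,\pm6$, which are distinct modulo $m$. In $H_{14}$, the edges $A_rB_{r+4}$ and $A_{r+7}B_{r+11}$ are at distance at least three, so a cycle through one closing edge has length at least six. A cycle through both also contains two paths between squarers, each of length at least two. Thus every layer has girth at least six before $B_0$ is deleted. Finally, a cycle meeting several layers crosses its highest layer between two former neighbours of $B_0$. This takes at least four edges, and entering and leaving take two more.

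Now place a visible spin on every vertex. On every edge place a hidden spin that drives both endpoints with strength $\kappa>0$. Give each copier one further, *private*, hidden spin, which drives only that copier and has strength $\kappa_0$. All other couplings vanish, so $J^*=L^*=0$. Then

$$N_{\rm v}=59n-27,\qquad N_{\rm h}=171n-81,$$

and there are fewer than $287n$ bonds. We use two choices of $\kappa_0$:

- the **binary network** has $\kappa_0=\kappa$;
- the **two-valued network** has $\cosh2\kappa_0=1+\cosh4\kappa$.

### 2.2. What the data measure

In this subsection and the next, the couplings are arbitrary positive numbers on the wiring just defined. The hidden spins are then independent fair signs, and successive visible states are independent and identically distributed.

Let $F_i=\tanh(K\sigma)_i$, and let $f_i$ be its average over the private spin of $i$, if there is one. This is an odd function of the spins on the edges at $i$. For a function $f$ of these spins and a set $S$ of edges, write $\hat f(S)=\langle f\prod_{e\in S}\sigma_e\rangle$. Define $\alpha_{ie}$ and $\rho_{iS}$ by

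$$\hat f_i(\{e\})=\alpha_{ie}>0,\qquad \hat f_i(S)=-\rho_{iS}\prod_{e\in S}\alpha_{ie}\quad(|S|=3).$$

For an edge $e=ij$, put $C_e=\alpha_{ie}\alpha_{je}$.

**Lemma 1.** *The visible law and the collection of numbers $(C_e,\rho_{iS})$ are smooth functions of each other.*

*Proof.* For a set $U$ of vertices, expand each $f_i$ and average over the edge spins:

$$\Big\langle\prod_{i\in U}s_i\Big\rangle=\sum_{E}\prod_{i\in U}\hat f_i(E_i).\tag{2}$$

The sum runs over *diagrams*, that is, sets $E$ of edges inside $U$ in which every vertex of $U$ has odd degree. The set $E_i$ consists of the edges of $E$ at $i$. A diagram contributes $\prod_{e\in E}C_e$, times $-\rho_{iE_i}$ for each vertex of degree three. Hence the law is polynomial in $(C,\rho)$.

The weights factor over connected components, so the joint cumulant of the spins in $U$ is the sum over connected diagrams. The cumulant of the two endpoints of $e$ is therefore $C_e$. The cumulant of $i$ and its three neighbours along $S$ is $-\rho_{iS}\prod_{e\in S}C_e$. ∎

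Multiplying $\alpha_{ie}$ and dividing $\alpha_{je}$ by the same number, at fixed $\rho$, is thus invisible. This is a gauge freedom of the kind used in loop calculus [14].

We will also use a model with *misreading rate* $\zeta\in[0,1)$. In it, one fixed endpoint of each closing edge reads that edge's spin with the wrong sign, independently with probability $\zeta/2$. This multiplies the two closing correlations $C_e$ by $1-\zeta$ and changes no other $C$ or $\rho$. Lemma 1 applies unchanged. We write $p^\zeta$ for the law of the true network with misreading.

### 2.3. Copying and squaring

Two constants will recur:

$$\lambda=\frac{\cosh3\kappa}{\cosh\kappa}=2\cosh2\kappa-1>1,\qquad \mu=\frac{\cosh5\kappa}{\cosh\kappa}=\lambda^2+\lambda-1.$$

**Lemma 2 (copying).** *The five couplings of a copier admit an analytic curve, through their true values at $x=0$, along which all four $\rho$'s keep their true values and all four $\alpha$'s equal $\alpha^*e^x$.*

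*(i) In the binary network, every sufficiently nearby point with the true $\rho$'s lies on this curve. Every variation at the true point that fixes the $\rho$'s to first order is tangent to it.*

*(ii) In the two-valued network, the curve extends to contain every positive point with the true $\rho$'s, and $x$ determines the point.*

*Proof.* Call the edge couplings $K_1,\dots,K_4$ and the private coupling $K_0$. With $Z=\cosh2K_0$, put

$$g(y)=\frac{\tanh(y+K_0)+\tanh(y-K_0)}2=\frac{\sinh2y}{\cosh2y+Z},\qquad G(y,z)=\frac{g(y+z)+g(y-z)}2.$$

Let $\delta_j$ be the Fourier coefficient of the triple omitting $j$, so that $\rho_j=-\alpha_j\delta_j/(\alpha_1\alpha_2\alpha_3\alpha_4)$. With $y_\pm=K_3\pm K_4$ and $z_\pm=K_1\pm K_2$,

$$\alpha_3\pm\alpha_4=\frac{G(y_\pm,z_+)+G(y_\pm,z_-)}2,\qquad \delta_4\pm\delta_3=\frac{G(y_\pm,z_+)-G(y_\pm,z_-)}2.\tag{3}$$

If $K_1=\dots=K_4=K$, these reduce to

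$$\alpha=\frac{g(4K)+2g(2K)}8,\qquad\delta=\frac{g(4K)-2g(2K)}8.\tag{4}$$

(i) Equation (3) gives

$$4\alpha_1\alpha_2\alpha_3\alpha_4(\rho_4-\rho_3)=G(y_+,z_+)G(y_-,z_-)-G(y_+,z_-)G(y_-,z_+).$$

The right side is odd in $y_-$, so it equals $(K_3-K_4)\Lambda$ with $\Lambda$ analytic. At the true point, $\Lambda=\frac12g(4\kappa)g'(0)-g(2\kappa)g'(2\kappa)$. There we have

$$\frac{g(4\kappa)}{g(2\kappa)}=\frac{\lambda^2+2\lambda-1}{\mu},\qquad \frac{g'(2\kappa)}{g'(0)}=\frac{1+\lambda^{-2}}2,$$

and therefore

$$\frac{g(4\kappa)g'(0)}{2g(2\kappa)g'(2\kappa)}=1+\frac{(\lambda-1)^2(\lambda+1)}{\mu(\lambda^2+1)}>1.$$

So $\Lambda\ne0$. By symmetry, equality of the four $\rho$'s forces $K_1=\dots=K_4$, both nearby and to first order.

On this two-dimensional family, the map $(K,Z)\mapsto(g(2K),g(4K))$ has a non-singular Jacobian, because

$$\frac{y\,g'(y)}{-\partial_Zg(y)}=2y\coth y+2(Z-1)\,y\coth2y$$

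is strictly increasing for $y>0$. By (4), $(\alpha,\rho)$ are local analytic coordinates on the family. Fixing $\rho$ gives the curve and proves (i).

(ii) We determine all positive points at which every $\rho_j$ vanishes. Writing $X=\cosh2y$ and $Y=\cosh2z$,

$$G(y,z)=\sinh 2y\;\frac{X+YZ}{X^2+2XYZ+Y^2+Z^2-1}.$$

Let $Y_\pm=\cosh 2z_\pm$, which are distinct. For $y\neq0$, cross-multiplication turns $G(y,z_+)=G(y,z_-)$ into

$$ZX^2+(Y_++Y_-)X+ZY_+Y_-=Z(Z^2-1).\tag{5}$$

This has at most one positive root $X$. If $\delta_3=\delta_4=0$ and $y_-\ne0$, equation (3) would supply two. Hence $K_3=K_4$, and by symmetry all four edge couplings have a common value $K$.

Now $X=Y_+=\cosh4K$ and $Y_-=1$, so (5) becomes $X(X+1)=Z(Z-1)$. The solutions thus form exactly the curve $Z=1+\cosh4K$, which contains the true point. Along it $\alpha=\sinh4K/(4\cosh4K+2)$, which has a positive derivative. ∎

Define

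$$\beta=\frac{(\lambda+1)^2}{\lambda}>4,\qquad\psi(x)=-\tfrac12\log(1-\beta\sinh^2x)=\tfrac12\beta x^2+O(x^4).$$

**Lemma 3 (squaring).** *The map from the three couplings of a squarer to $(\alpha_1,\alpha_2,\alpha_3)$ is injective and is a local analytic diffeomorphism. If $\alpha_1=\alpha^*e^x$ and $\alpha_2=\alpha^*e^{-x}$, then $\rho=\rho^*$ holds exactly when $\alpha_3=\alpha^*e^{-\psi(x)}$. A variation at the true point with $\dot\rho=0$ satisfies $\dot\alpha_1+\dot\alpha_2+\dot\alpha_3=0$.*

*Proof.* The map is the gradient of $\langle\log\cosh\sum_eK_e\sigma_e\rangle$, whose Hessian is positive definite. This gives the first claim.

Let $\delta=-\rho\alpha_1\alpha_2\alpha_3$. On the four configurations with $\sigma_1\sigma_2\sigma_3=1$, the fields sum to zero and their hyperbolic tangents are $\delta+\sum_e\alpha_e\sigma_e$. By the addition formula for $\tanh$, the first and third elementary symmetric polynomials of these four numbers sum to zero. Expanding gives

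$$\delta^3+\Big(1-\sum_e\alpha_e^2\Big)\delta+2\alpha_1\alpha_2\alpha_3=0.$$

In particular $\rho\neq0$. Parseval's identity gives $\sum_e\alpha_e^2<1$, so this cubic in $\delta$ has only one real root. Thus $\rho$ is the unique real solution of

$$\sum_e\alpha_e^2-\rho^2(\alpha_1\alpha_2\alpha_3)^2=1-2/\rho.\tag{6}$$

At the true point, $4\alpha^*=\tanh3\kappa+\tanh\kappa$ and $4\delta^*=\tanh3\kappa-3\tanh\kappa$. Hence

$$\rho^*\alpha^{*2}=-\frac{\delta^*}{\alpha^*}=\frac{\lambda-1}{\lambda+1},\qquad 1-\rho^{*2}\alpha^{*4}=\frac4\beta.\tag{7}$$

With $\rho=\rho^*$ and the given $\alpha_1,\alpha_2$, equation (6) reads $\alpha_3^2=\alpha^{*2}(1-\beta\sinh^2x)$. Differentiating (6) gives the last claim. ∎

Fix $\eta\in(0,\kappa)$ so small that Lemma 2(i) applies whenever the five couplings are within $\eta$ of $\kappa$. Let $\mathcal B$ be the set of networks on the true wiring whose bonds are all within $\eta$ of their true values. Note that $\eta$ does not depend on $n$.

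**Lemma 4.** *The binary network is identifiable in $\mathcal B$. The two-valued network is identifiable among all positive couplings on its wiring.*

*In both cases there are $x_0,c_0>0$, depending only on $\kappa$, and an analytic curve $\theta(x)\in\mathcal B$, $|x|\le x_0$, with $\theta(0)=\theta^*$ and*

$$p_{\theta(x)}=p^{\zeta(x)},\qquad 0\le\zeta(x)\le(\beta x)^{2^n},\qquad \mathrm{RMSE}(\theta(x),\theta^*)\ge c_0|x|.\tag{8}$$

*Moreover, $\zeta(x)/x^{2^n}$ has a positive limit as $x\to0$.*

*Proof.* Suppose a network in the stated set has the true values of all $\rho$'s and all non-closing $C_e$. By Lemma 2, each copier has a parameter $x$. Adjacent copiers have opposite parameters, since their $C_e$ is fixed. The copiers of a layer are connected by the edges with $d\in\{0,1\}$. So in layer $k$ every $A_r$ has a common parameter $x_k$, and every $B_r$ has $-x_k$.

By Lemma 3, the third coefficient of each squarer in layer $k$ is its true value times $e^{-\psi(x_k)}$. Hence

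$$x_{k+1}=\psi(x_k)\qquad(k<n),$$

and the closing correlations are multiplied by $e^{-2\psi(x_n)}$. If these also have their true values, then $\psi(x_n)=0$. It follows that $x_n=\dots=x_1=0$, which proves identifiability.

Conversely, choose $x_0\le1/(2\beta)$ so small that, for $|x|\le x_0$, we have $\psi(x)\le\beta x^2$ and the couplings given by Lemmas 2 and 3 exist and lie within $\eta$ of the true ones. Starting from $x_1=x$, the recursion stays in this interval and defines $\theta(x)$. Lemma 1 gives $p_{\theta(x)}=p^{\zeta(x)}$ with $\zeta(x)=1-e^{-2\psi(x_n)}$.

Iterating $\beta\psi(x)\le(\beta x)^2$ gives $\zeta(x)\le2\psi(x_n)\le(\beta x)^{2^n}$. The expansion of $\psi$ gives the positive limit. Finally, the coupling vector of each of the $28n$ copiers in layer 1 moves by at least a constant times $|x|$, while $\|\theta^*\|^2=O(n)$. ∎

### 2.4. Calculating the response to all couplings

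The learning rules of [1] adjust every entry of $J$, $K$ and $L$. We now show that, for the binary network, this extra freedom creates no further flat direction.

At the true couplings, let $\varphi_i$ be the average of $1-F_i^2$ over the private spin of $i$, if any. For a parent $a$ of $i$, let $u_{i,a}$ be the same average of

$$\partial_aF_i=\tfrac12\big(F_i|_{\sigma_a=1}-F_i|_{\sigma_a=-1}\big).$$

Both are even functions of the edge spins at $i$. The index $a=0$ denotes the private spin. Write $\alpha_i,\delta_i$ for the coefficients of $f_i$ on one and three edges. Write $\chi_i,\nu_i$ for those of $\varphi_i$ on zero and two edges. Clearly $\alpha_i,\chi_i>0$.

**Lemma 5.** *At each vertex of the binary network, with the index $i$ omitted:*

*(a) $\delta<0$, $\nu<0$ and $\nu\alpha\ne\chi\delta$.*

*(b) The function $\varphi$ and the functions $u_a$, over all parents $a$, are linearly independent.*

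*(c) At a copier, every non-trivial linear combination of $\varphi$ and $u_0$ depends on each edge spin.*

*Proof.* Let $\Sigma$ be the sum of the parents other than $a$. Then

$$u:=\partial_aF=\frac{\sinh2\kappa}{\cosh2\kappa\Sigma+\cosh2\kappa},\qquad \langle1-F^2\rangle_{\sigma_a}=2u\coth2\kappa-2u^2.\tag{9}$$

The second identity follows from the subtraction formula for $\tanh$.

(a) Given $\Sigma$, the mean product of two of its summands is a strictly increasing function of $|\Sigma|$, with average zero. Since $u$ is strictly decreasing in $|\Sigma|$, Chebyshev's association inequality gives $\delta<0$. The same argument, applied to $1-F^2$ and the sum of all parents, gives $\nu<0$. By (9), the ratio $\langle1-F^2\rangle_{\sigma_a}/u$ is strictly increasing in $|\Sigma|$. The association inequality under the weight $u$ then gives $\nu/\chi>\delta/\alpha$.

(c) Such a combination is symmetric in the four edge spins, so it is constant if it is independent of one of them. But $u_0$ takes three distinct values, and by (9) $\varphi$ is a polynomial of degree exactly two in $u_0$.

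(b) Suppose $c\varphi+\sum_a\epsilon_au_a=0$. The coefficient on a pair $S$ of edges is $c\nu+\delta\sum_{a\notin S}\epsilon_a$. Comparing pairs shows that the $\epsilon_a$ of the edge spins have a common value $\epsilon$.

At a squarer we obtain $c\chi+3\alpha\epsilon=0$ and $c\nu+\delta\epsilon=0$. Here $\nu/\chi=-(\lambda^2-1)/(3\lambda^2+1)$. By (7), a non-zero solution would require $3(\lambda+1)^2=3\lambda^2+1$, which is false.

At a copier, take $u=u_0$ and let $w$ be the sum of $u_a$ over the four edges. By (9), it suffices to show that $u,u^2,w$ are independent. Let $U_0,U_2,U_4$ be the values of $u$ at $|\Sigma|=0,2,4$. The corresponding values of $w$ are

$$2(U_0+U_2),\qquad \tfrac12(3U_0+4U_2+U_4),\qquad2(U_2+U_4).$$

Since $U_0:U_2:U_4=1:\lambda^{-1}:(\lambda\mu)^{-1}$, the three points $(u/U_0,\;w/u-2)$ are

$$\Big(1,\frac2\lambda\Big),\qquad\Big(\frac1\lambda,\frac{3\lambda+\mu^{-1}}2\Big),\qquad\Big(\frac1{\lambda\mu},2\mu\Big).$$

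The slopes between consecutive points are $-m_1$ and $-m_2$, where

$$m_1=\frac{\lambda+1}2\Big(3-\frac1\mu\Big),\qquad m_2=\frac\lambda2\Big(\mu+1+3\mu\,\frac{\lambda+1}{\lambda+2}\Big).$$

We have $m_1<\lambda(3-1/\mu)\le\lambda(3\mu+1)/2<m_2$, the middle inequality being $(3\mu-2)(\mu-1)\ge0$. So the points are not collinear, which proves independence. ∎

Let $D$ be the derivative of $p_\theta$ at $\theta^*$ with respect to all of $(J,K,L)$. Let $q=\partial_\zeta p^\zeta|_{\zeta=0}$.

**Lemma 6.** *For the binary network, with any number of isolated visible spins added, $D\dot\theta+\dot\zeta q=0$ implies that $\dot\zeta=0$ and that $\dot\theta$ is a multiple of $\theta'(0)$.*

*Proof.* In (1), the contribution of $\dot J$ is linear in $s$, that of $\dot L$ is linear in $s^-$, and that of $(\dot K,\dot\zeta)$ depends on neither. So the three vanish separately. We begin with the last.

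Set $\epsilon_{ia}=\dot K_{ia}$ if $a$ is not a parent of $i$, and $\epsilon_{ia}=0$ otherwise. For $i\in U$, this entry changes the moment (2) by

$$\epsilon_{ia}\Big\langle(1-F_i^2)\,\sigma_a\prod_{j\in U\setminus i}F_j\Big\rangle.$$

At most two factors $F_j$ depend on $\sigma_a$, and

$$\langle\sigma_aF_jF_k\rangle_{\sigma_a}=\langle(\partial_aF_j)F_k+F_j(\partial_aF_k)\rangle_{\sigma_a}.$$

Put $v_{ij}=\sum_a\epsilon_{ia}u_{j,a}$, summed over the parents of $j$. The total effect of $\epsilon$ on the moment is then to replace one pair $f_if_j$ by $\varphi_iv_{ij}+v_{ji}\varphi_j$, summed over pairs in $U$.

Mark this pair by a *dashed line*. The resulting diagrams have odd degree at every vertex when the dashed line is counted. The marked pair has weight

$$\hat\varphi_i(E_i)\,\hat v_{ij}(E_j)+\hat v_{ji}(E_i)\,\hat\varphi_j(E_j).\tag{10}$$

The remaining entries of $\dot K$, and $\dot\zeta$, only change the weights of ordinary diagrams. Weights still factor over components, so the variation of a cumulant comes from connected diagrams alone. Every such variation must vanish. Below we identify the edges at a vertex with the corresponding neighbours.

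*Step 1: distance at least three.* Let $i$ be at distance at least three from a vertex $j$ of $\Gamma_n$; this includes isolated $i$. Take $U=\{i,j\}\cup S$, where $S$ is a set of neighbours of $j$ of even size. The induced graph is a star together with the isolated vertex $i$. The only connected diagram is the whole star with the dashed line $ij$. Hence

$$\chi_i\,\hat v_{ij}(S)+\hat v_{ji}(\emptyset)\,\hat\varphi_j(S)=0.\tag{11}$$

This holds for all even $S$. By Lemma 5(b), $\epsilon_{ia}=0$ for every parent $a$ of $j$.

*Step 2: distance two.* Consider a path $i,k,j$. Since the girth is at least six, all neighbours of $j$ other than $k$ are at distance three from $i$. Step 1 leaves

$$v_{ij}=a_{ij}u_{j,kj}+b_{ij}u_{j,0},$$

where $a_{ij},b_{ij}$ are the two remaining entries of $\epsilon$, and $b_{ij}=0$ if $j$ is a squarer. Equation (11) still holds for $S=\emptyset$ and for a pair $S$ avoiding $k$. On these sets, $\hat v_{ij}$ equals $(a_{ij}+b_{ij})\alpha_j$ and $(a_{ij}+b_{ij})\delta_j$. Lemma 5(a) gives

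$$a_{ij}+b_{ij}=0\tag{12}$$

for every ordered pair at distance two.

Choose a neighbour $j'\ne k$ of $j$ and two neighbours $i',i''\ne k$ of $i$. The sets

$$V_1=\{i,k,j,j'\},\qquad V_2=V_1\cup\{i',i''\}$$

both induce trees. In each, the only ordinary diagram consists of all edges except $kj$, and it is disconnected. Adding a dashed line toggles every edge on the tree path between its ends. The result is connected only for the dashed lines $ij$, $kj$ and $kj'$.

The last two together contribute $\alpha_iR$ on $V_1$ and $\delta_i\alpha_{i'}\alpha_{i''}R$ on $V_2$, with the same number $R$. For the line $ij$, the second term of (10) vanishes by (12) applied to $(j,i)$. In the first term, $\hat v_{ij}(\{k,j'\})=b_{ij}\delta_j$. With $R'=b_{ij}\delta_j\alpha_k\alpha_{j'}$, the two cumulants give

$$\chi_iR'+\alpha_iR=0,\qquad\nu_iR'+\delta_iR=0.$$

By Lemma 5(a), $R'=0$. Thus $b_{ij}=a_{ij}=0$.

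*Step 3: neighbours.* As there are no triangles, the only entries of $\epsilon$ left join the private spin of a copier $j$ to a neighbour $k$. In particular, dashed lines now join only neighbours. Write $v_{kj}=r\,u_{j,0}$ and $v_{jk}=r'u_{k,0}$, with $r'=0$ if $k$ is a squarer.

Take $U=\{i,k,j\}\cup S$, where $i\neq j$ is a neighbour of $k$ and $S$ is an odd set of neighbours of $j$ other than $k$. The only connected diagram is the whole induced tree with the dashed line $kj$. So, for all such $S$,

$$r\,\nu_k\,\hat u_{j,0}(S\cup\{k\})+r'\delta_k\,\hat\varphi_j(S\cup\{k\})=0.$$

Lemma 5(c) gives $r\nu_k=0$, and hence $r=0$. We conclude that $\epsilon=0$.

*Step 4: the true wiring.* By Lemma 1, all $\rho$'s and $C$'s are now stationary, the closing $C$'s including the effect of misreading. By Lemma 2(i) and connectivity, the copiers of layer $k$ move along their curves at speeds $\pm\dot x_k$. By Lemma 3, the third coefficient of every squarer is stationary. Hence $\dot x_2=\dots=\dot x_n=0$ and $\dot\zeta=0$, so $\dot K=\dot x_1\theta'(0)$.

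*Step 5: $J$ and $L$.* The variation $\dot J$ changes the mean of $s_i^+$ by $\chi_i(\dot Js)_i$, so $\dot J=0$.

For fixed $s^-$, put $\ell=\dot Ls^-$. This changes the moment of $U$ by $\sum_a\ell_a\langle\sigma_a\prod_{j\in U}F_j\rangle$. The same expression is the change in the moment of $U\cup\{i\}$ when an additional isolated spin $i$ receives couplings $\epsilon_{ia}=\ell_a$. Step 1 gives $\ell=0$ for every $s^-$, so $\dot L=0$. ∎

## 3. Results

We first record a standard consequence of maximising the likelihood. Since (1) is positive, pairs of consecutive visible states form an ergodic Markov chain. The number $T_\omega$ of visits to a pair $\omega=(s,s^-)$ satisfies $T_\omega/T\to\pi_\omega>0$, and the empirical transition probabilities satisfy $\tilde p-p^*=O_P(T^{-1/2})$ [15]. If $\hat\theta$ maximises the likelihood over a set containing $\theta^*$, then

$$\sum_\omega T_\omega\,\mathrm{KL}\big(\tilde p(\cdot|\omega)\,\|\,p_{\hat\theta}(\cdot|\omega)\big)\le\sum_\omega T_\omega\,\mathrm{KL}\big(\tilde p(\cdot|\omega)\,\|\,p^*(\cdot|\omega)\big)=O_P(1).$$

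Pinsker's inequality gives

$$p_{\hat\theta}-p^*=O_P(T^{-1/2}).\tag{13}$$

If the set is compact and $\theta^*$ is identifiable in it, then also $\hat\theta\to\theta^*$ in probability.

### 3.1. Gaussian bonds

For continuously distributed bonds, the $T^{-1/2}$ law follows from the classical rank argument of Rothenberg [16]. We include it for comparison.

**Proposition 1.** *Fix a wiring and draw its bonds independently from Gaussian distributions. Almost surely the following holds. If $\theta^*$ is identifiable in a compact neighbourhood $\Theta$ on this wiring, then maximum likelihood over $\Theta$ has error $O_P(T^{-1/2})$.*

*Proof.* The Jacobian of the analytic map $\theta\mapsto p_\theta$ attains its maximal rank on an open set of full measure. If this rank is below the number of bonds, the constant rank theorem shows that no point of that set is locally identifiable. Otherwise the map has a local Lipschitz inverse at each such point, and (13) applies. ∎

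### 3.2. Binary bonds

Binary bonds can lie in the exceptional set of Proposition 1.

**Theorem 2.** *Fix $\kappa>0$. There is $c>0$, depending only on $\kappa$, such that the following holds for every $n\ge1$. Let $\theta^*$ be the binary network on $N=230n-108$ spins, and put $\gamma=2^{-(n+1)}$.*

*(a) The network is identifiable in $\mathcal B$. It is also identifiable in a compact neighbourhood $\mathcal N$ of $\theta^*$ in the space of all couplings $(J,K,L)$. The size of $\mathcal N$ may depend on $n$.*

*(b) For every $T\ge1$ there is $\theta_T\in\mathcal B$, with $\theta_T\to\theta^*$ as $T\to\infty$, such that every estimator satisfies*

$$\max_{\theta\in\{\theta^*,\theta_T\}}\ \mathrm P_\theta\big[\mathrm{RMSE}(\hat\theta,\theta)\ge cT^{-\gamma}\big]\ge\tfrac13.$$

*In particular, this error threshold is at least $c/2$ whenever $T\le2^{2^{n+1}}$.*

*(c) Let the data come from $\theta^*$, and let $\hat\theta$ maximise the exact likelihood over $\mathcal B$ or over $\mathcal N$. As $T\to\infty$,*

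$$T^\gamma\,\mathrm{RMSE}(\hat\theta,\theta^*)\longrightarrow a\,\max(\xi,0)^{2\gamma}$$

*in distribution. Here $\xi$ is standard normal, and $a>0$ depends on $n$, $\kappa$ and the choice of set.*

*Proof.* (a) Identifiability in $\mathcal B$ is part of Lemma 4. Since $\theta'(0)\ne0$, every point near $\theta^*$ in the full space can be written as $\theta=\theta(x)+v$, with $x,v$ small and $v\perp\theta'(0)$. We have

$$p_{\theta(x)+v}-p_{\theta(x)}=Dv+O\big((|x|+\|v\|)\|v\|\big).$$

Together with $p_{\theta(x)}=p^{\zeta(x)}$, this gives

$$p_\theta-p^*=Dv+\zeta(x)\,q+o\big(\|v\|+\zeta(x)\big).\tag{14}$$

By Lemma 6, the linear map $(v,\zeta)\mapsto Dv+\zeta q$ is injective. Hence, on a small compact neighbourhood $\mathcal N$,

$$\|p_\theta-p^*\|\asymp\|v\|+x^{2^n}.\tag{15}$$

This proves (a).

(b) Reversing one input of a squarer changes the probability of either output by a factor of at most $e^{4\kappa}$. Given the hidden spins, misreading therefore multiplies the output probability at each of two squarers by a factor between $1-\zeta/2$ and $1+e^{4\kappa}\zeta/2$. Averaging over the hidden spins gives

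$$|p^\zeta/p^*-1|\le C\zeta,\qquad C=2e^{8\kappa}.$$

The Kullback–Leibler divergence per step is thus at most $C^2\zeta^2$. The steps are independent, so the two histories are within $C\zeta\sqrt T$ in total variation.

Choose $0<c_1\le x_0$ with $C(\beta c_1)^2\le1/3$, and set $\theta_T=\theta(c_1T^{-\gamma})$. By (8), the total variation distance is at most

$$C\sqrt T\,(\beta c_1T^{-\gamma})^{2^n}=C(\beta c_1)^{2^n}\le\tfrac13,$$

while $\mathrm{RMSE}(\theta_T,\theta^*)\ge c_0c_1T^{-\gamma}$. Take $c=c_0c_1/2$. No estimate has error below $cT^{-\gamma}$ for both networks, so the two failure probabilities sum to at least $2/3$.

(c) We use Chernoff's cone argument [17]. Limit laws of this form for information matrices of corank one are known from [18].

Consider functions $h(s^+|\omega)$ that sum to zero over $s^+$, with inner product

$$(h,h')=\sum_{\omega,s^+}\pi_\omega\, hh'/p^*.$$

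Write $p_\theta=p^*+h/\sqrt T$. Expanding the logarithm shows that, uniformly for bounded $h$, the log-likelihood ratio against $\theta^*$ equals $Q(h)+o_P(1)$, where

$$Q(h)=(Y_T,h)-\tfrac12(h,h).$$

Here $(Y_T,h)$ is $T^{-1/2}$ times the sum of $h/p^*$ over the observed transitions. By the martingale central limit theorem, $Y_T$ converges to a standard Gaussian vector.

Let $\mathcal C=\{Dv+\zeta q:\ v\perp\theta'(0),\ \zeta\ge0\}$, with $v$ restricted to the wiring when maximising over $\mathcal B$. Let $\Pi$ be the projection of $Y_T$ onto this closed convex cone, and write $\hat\theta=\theta(\hat x)+\hat v$. By (13)–(15), both $\hat v$ and $\zeta(\hat x)$ are $O_P(T^{-1/2})$. Moreover, $\sqrt T(p_{\hat\theta}-p^*)$ is within $o_P(1)$ of

$$\hat h=\sqrt T\,\big(D\hat v+\zeta(\hat x)q\big)\in\mathcal C.$$

Since $\zeta(x)$ takes every small non-negative value, (14) shows that some admissible network attains $\Pi$ up to $o_P(1)$. Maximality gives $Q(\hat h)\ge Q(\Pi)-o_P(1)$. Convexity of $\mathcal C$ gives $Q(\Pi)-Q(\hat h)\ge\frac12(\hat h-\Pi,\hat h-\Pi)$. Hence $\hat h=\Pi+o_P(1)$.

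Let $q_\perp$ be the component of $q$ orthogonal to all the vectors $Dv$. It is non-zero by Lemma 6. Reading off the $\zeta$-coordinate of $\Pi$ gives

$$\sqrt T\,\zeta(\hat x)\longrightarrow \max(\xi,0)/\sqrt{(q_\perp,q_\perp)}.$$

Finally, $\zeta(x)$ is asymptotic to a positive multiple of $x^{2^n}$, and

$$\|\hat\theta-\theta^*\|=|\hat x|\,\|\theta'(0)\|\,(1+o_P(1))+O_P(T^{-1/2}).$$

This gives the stated limit. ∎

With a second bond strength, the restriction to a neighbourhood is no longer needed for identifiability on the known wiring.

**Theorem 3.** *The two-valued network is the only network with positive couplings on its wiring that generates its visible process. The lower bound of Theorem 2(b) holds for it as well.*

*Proof.* The first statement is in Lemma 4. The proof of Theorem 2(b) used only (8) and the strength of the bonds into the squarers, so it applies unchanged. ∎

### 3.3. Comparison with a general upper bound

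The example is close to the worst possible for a known wiring of bounded in-degree. We use a theorem of Gwoździewicz [11]: if a real polynomial $R$ in $M$ variables, of degree at most $\Delta$, has an isolated real zero at $w^*$, then near $w^*$

$$|R(w)|\ge c\,\|w-w^*\|^{(\Delta-1)^M+1}$$

for some $c>0$.

**Theorem 4.** *Consider any wiring in model (1) with $M$ bonds and at most $d$ inputs per spin. If $\theta^*$ is identifiable in a compact neighbourhood $\Theta$ on this wiring, then maximum likelihood over $\Theta$ satisfies*

$$\|\hat\theta-\theta^*\|=O_P(T^{-\gamma}),\qquad\gamma=(2^dM)^{-M}.$$

*Proof.* Put $w_b=e^{2\theta_b}$ for each bond $b$. For a spin with $d_i\ge1$ inputs, each conditional probability has the form $m/(m+m')$, where $m,m'$ are monomials in $w$ of degree at most $d_i$. At most $2^{d_i-1}$ different denominators occur for that spin.

Let $P$ be the product of these denominators over all spins. Then $P>0$ for positive $w$, and both $P$ and every $P\,p_\theta(s^+|\omega)$ are polynomials of degree at most $\sum_id_i2^{d_i-1}\le2^{d-1}M$. Thus

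$$R(w)=P(w)^2\sum_{\omega,s^+}\big(p_\theta(s^+|\omega)-p^*(s^+|\omega)\big)^2$$

is a polynomial of degree at most $\Delta=2^dM$, with an isolated zero at $w^*$. By (13), $R(\hat w)=O_P(1/T)$, and $\hat w\to w^*$ in probability. Apply the quoted theorem, using $(\Delta-1)^M+1\le\Delta^M$. ∎

Let $\gamma_N$ be the worst convergence exponent of local maximum likelihood among locally identifiable networks with known wiring, at most $N$ spins and at most five inputs per spin. For $N\ge122$, Theorems 2 and 4 give

$$\frac N{230}\ \le\ \log_2\frac1{\gamma_N}\ \le\ 5N\log_2(160N).$$

## 4. Discussion

The $T^{-1/2}$ law observed in [1] cannot be extended to all locally identifiable networks with binary bonds. In our example the degrees are bounded and the bond strength is arbitrary and fixed, yet the data length needed for a fixed accuracy is doubly exponential in $N$. The obstruction lies in the information carried by the data. It remains if Belief Propagation is replaced by exact averages, if the signs are supplied, and if pruning recovers the wiring perfectly.

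The results have several limits. The wiring is designed, so they do not contradict the simulations of [1] on random networks. The true network has $J=L=0$, although these matrices are fitted in $\mathcal N$; the example is therefore also a two-layer sigmoid belief network. The competing network $\theta_T$ is not binary, so the lower bound concerns learners that, like the one in [1], treat the couplings as real numbers. With unknown wiring we have proved only local identifiability.

Two questions remain open: whether the factor $\log N$ between the bounds on $\log(1/\gamma_N)$ can be removed, and which exponents occur in a typical dilute network with binary bonds.
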